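# Two Small Tables Suffice: Short Hardness Proofs for Protecting Data Against Inference Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data owner who publishes a table may have to hide extra entries, so that association rules in the released data do not reveal the sensitive ones. Li, Shirani-Mehr, and Yang showed that it is NP-hard to decide whether a safe partial table exists, and NP-hard to compute an optimal one, in general and in seven subcases. We give short, self-contained proofs of these results, with minimum support 0 and minimum confidence 1/2. The first reduction needs only six condition attributes. The second uses one binary attribute per vertex of a graph and a single sensitive record. It handles all seven subcases with the same table and the same argument.

## 1 Introduction

Erasing a sensitive value from a published table does not always protect it. If most of the people who resemble a patient have the same disease, an adversary can guess the erased diagnosis. The owner can respond by hiding more entries, but some entries must be released, and every hidden entry makes the table less useful.

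Li, Shirani-Mehr, and Yang [1] formalized this problem for an adversary who uses association rules. Their complexity results say that both the existence and the optimization of a safe release are NP-hard. Optimization remains hard under each of seven policies that specify which parts of the table may be hidden.

This paper reproves those results. At confidence threshold 1/2, a rule is a majority vote among the records that match it. Two votes against one make a rule unsafe, and removing either of the two makes it safe. This is the constraint that an edge places on a vertex cover. We use it as follows: (i) we prove hardness of existence with a table in which only four kinds of rules need checking; and (ii) we prove hardness of optimization with a table whose optimum equals the vertex cover number of a graph *under every one of the seven policies*. No subcase needs its own gadget, and no solution has to be put into a normal form.

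### 1.1 Related Work

**Safe partial tables** [1]: The model and the NP-hardness statements are due to Li et al. They also connect one subcase to covering problems, by reducing it to Set Multi-Cover to obtain an approximation algorithm. Their paper leaves the hardness proofs to a technical report [2], and we know of no other proofs. We could not obtain the report. We therefore cannot compare the arguments line by line, or exclude that it uses similar gadgets. No lemma of [1] or [2] is used here.

**Hiding rules and entries**: Atallah et al. [3] proved that hiding sensitive rules with the least effect on other rules is NP-hard. Their reduction is from Hitting Set, and the idea of reading a set of hidden data as a cover is already there. Aggarwal, Pei, and Zhang [4] protect individual entries against data mining. Wang, Fung, and Yu [5] bound the confidence of inferences by suppressing domain values. These models do not have the mandatory entries of [1].

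**Graph problems**: We rely on one external result. It is NP-hard to decide whether a graph of maximum degree three has an independent set of a given size, or equivalently a vertex cover of a given size [6]. We also use Poljak's device of subdividing each edge twice [7], and we include its proof.

## 2 Data-Privacy Framework

We recall the model of [1]. A table has *condition attributes* and one *sensitive attribute* $S$. Its entries are of three types.

- A **positive** entry must be published.
- A **negative** entry must be hidden. Negative entries occur only in $S$, and a record containing one is *sensitive*.
- An **unmarked** entry may be published or hidden.

A *partial table* replaces all negative entries, and any chosen unmarked entries, by NULL.

### 2.1 Association Rules

A *pattern* $p$ is a nonempty set of conditions $A=a$ on distinct condition attributes. A record *has* $p$ if its published entries satisfy these conditions. A NULL satisfies no condition.

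Consider a rule $p\to s$, where $s$ is a value of $S$. A record that has $p$ is a *supporter* of the rule if its $S$-entry is published and equals $s$. Otherwise it is an *opponent*. If there are $x$ supporters and $y$ opponents, the rule has *support* $x$ and *confidence* $x/(x+y)$. In particular, a record that has $p$ and a hidden $S$-entry counts in the denominator only, as in [1, Sect. 4.1 and Fig. 2].

### 2.2 Inference Attacks

Let $t$ be a sensitive record with true sensitive value $s$. The *rules of $t$* are the rules $p\to s$ such that $t$ has $p$ in the partial table. Thus $t$ is an opponent of each of its own rules.

A rule is *unsafe* if its support exceeds *minsupp* and its confidence exceeds *minconf*. A partial table is *safe* if no rule of a sensitive record is unsafe. A safe partial table is *optimal* if it hides as few entries as possible.

From now on $\mathit{minsupp}=0$, the case on which [1] focuses, and $\mathit{minconf}=1/2$. Hardness for these values implies hardness when the thresholds are part of the input. With these values,

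$$\text{a rule is safe}\iff \#\text{supporters}\le\#\text{opponents}. \tag{1}$$

## 3 Complexity Results

**Theorem 1.** *Deciding whether a table has a safe partial table is NP-hard. This holds even with minsupp $=0$, minconf $=1/2$, six condition attributes, and two values of $S$.*

The entries that are not negative form three regions:

- **I**: the $S$-entries of the nonsensitive records;
- **II**: the condition entries of the nonsensitive records;
- **III**: the condition entries of the sensitive records.

A *subcase* declares some regions *open*, so that their entries are unmarked, and makes the other regions positive. Subcases (a)–(g) of [1] are the seven choices with at least one open region. In the eighth there is nothing to choose.

**Theorem 2.** *Computing an optimal safe partial table is NP-hard, in general and in each of the subcases (a)–(g). This holds even with minsupp $=0$, minconf $=1/2$, one sensitive record, and two values per attribute. The number of attributes is part of the input.*

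We prove Theorem 1 in Section 4 and Theorem 2 in Section 5.

## 4 Deciding Whether a Safe Partial Table Exists

*Proof of Theorem 1.* Let $G=(V,E)$ be a graph of maximum degree three with $m$ edges, and let $1\le k\le |V|$. We construct a table that has a safe partial table if and only if $G$ has an independent set of size $k$.

Each edge meets at most four others. So we can greedily assign colors $c(e)\in\{1,\dots,5\}$ such that edges with a common endpoint have different colors. The table is shown in Fig. 1. It has polynomial size.

| Record | Number | $A_0$ | $A_1,\dots,A_5$ | $S$ |
|---|---|---|---|---|
| $r_v$ | one per vertex $v$ | $1$ (unmarked) | $A_{c(e)}=e$ for each edge $e$ at $v$ | $s$ |
| $t_e$ | one per edge $e$ | $1$ | $A_{c(e)}=e$ | $s$ (negative) |
| $q_e$ | one per edge $e$ | – | $A_{c(e)}=e$ | $s'$ |
| $b_i$ | $k+m+1$ | $1$ | – | $s'$ |
| $t'$ | one | $1$ | – | $s'$ (negative) |

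**Fig. 1.** The table for Theorem 1. Every unspecified entry holds a *fresh* value, which occurs nowhere else. All entries not labeled unmarked or negative are positive.

A partial table is determined by the set $K$ of vertices $v$ for which $r_v[A_0]$ is published. A rule of a sensitive record that uses a fresh value has no supporter, so it is safe. This leaves one rule of $t'$ and three rules of each $t_e$. For $e=\{u,v\}$, we count their supporters and opponents and apply (1).

1. $\{A_0=1,\ A_{c(e)}=e\}\to s$. There are $|K\cap e|$ supporters, and the only opponent is $t_e$. The rule is safe iff $|K\cap e|\le 1$.
2. $\{A_{c(e)}=e\}\to s$. The supporters are $r_u,r_v$ and the opponents are $t_e,q_e$. The rule is always safe.
3. $\{A_0=1\}\to s'$. The supporters are the $k+m+1$ records $b_i$. The opponents are $|K|$ vertex records and the $m+1$ sensitive records. The rule is safe iff $|K|\ge k$.
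4. $\{A_0=1\}\to s$. There are $|K|$ supporters, and all the $b_i$ are opponents. The rule is safe if $|K|=k$.

If the partial table is safe, then $K$ is independent by item 1, and $|K|\ge k$ by item 3. Conversely, an independent set $K$ of size $k$ makes all these rules safe. ∎

With six condition attributes, a record has at most 63 rules. The restricted problem is therefore in NP, and so it is NP-complete.

## 5 Computing an Optimal Safe Partial Table

Let $\tau(G)$ be the minimum size of a vertex cover of a simple graph $G$. Let $N[v]$ consist of the vertex $v$ and its neighbors.

**Lemma 1** (Poljak [7]). *Computing $\tau(G)$ is NP-hard for graphs with no cycle of length three or four.*

*Proof.* Given any graph $H$ with $m$ edges, replace each edge $uv$ by a path $u,x,y,v$ with two new vertices. The resulting graph $G$ has no cycle shorter than nine. We show that $\tau(G)=\tau(H)+m$.

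A cover of $H$ extends to a cover of $G$ by adding one vertex per path: $y$ if $u$ is in the cover, and $x$ otherwise. Conversely, a cover of $G$ contains at least one of $x,y$ on each path, and both if it contains neither $u$ nor $v$. In the latter case replace $x$ by $u$. Deleting all remaining new vertices then removes at least $m$ vertices and leaves a cover of $H$. ∎

### 5.1 The Neighborhood Table

Let $G=(V,E)$ have no cycle of length three or four. The table has a binary condition attribute $A_v$ for each $v\in V$, and the following records:

- one sensitive record $t$, with $1$ in every $A_v$ and the negative value $s$;
- for each vertex $w$, a record $r_w$, with $1$ exactly in the $A_v$ with $v\in N[w]$, and the value $s$;
- for each vertex $w$, $\deg(w)$ copies of a record $q_w$, with $1$ exactly in $A_w$, and the value $s'$.

The table has polynomial size. Fig. 2 shows an example.

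| Record | $A_u$ | $A_v$ | $A_w$ | $S$ |
|---|---|---|---|---|
| $t$ | 1 | **[1]** | 1 | $s$ (negative) |
| $r_u$ | 1 | 1 | 0 | $s$ |
| $r_v$ | 1 | **[1]** | 1 | **[**$s$**]** |
| $r_w$ | 0 | 1 | 1 | $s$ |
| $q_u$ | 1 | 0 | 0 | $s'$ |
| $q_v$ (twice) | 0 | 1 | 0 | $s'$ |
| $q_w$ | 0 | 0 | 1 | $s'$ |

**Fig. 2.** The table of the path $u,v,w$. There is one bracketed entry in each region. Hiding any one of them corresponds to the cover $\{v\}$ and makes the table safe.

Let $T_0$ be the partial table that hides only $t[S]$. The rules of $t$ in $T_0$ are

$$\rho_X:\ \{A_v=1 : v\in X\}\to s,\qquad \emptyset\ne X\subseteq V.$$

**Lemma 2.** *In $T_0$, the rule $\rho_X$ is unsafe iff $X$ is an edge $\{u,v\}$. In that case its supporters are $r_u$ and $r_v$, and its only opponent is $t$.*

*Proof.* The supporters of $\rho_X$ are the records $r_w$ with $w\in\bigcap_{v\in X}N[v]$.

If $X=\{v\}$, there are $\deg(v)+1$ supporters. There are as many opponents, namely $t$ and the copies of $q_v$, so the rule is safe.

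If $|X|\ge2$, the only opponent is $t$. When $X$ is an edge $\{u,v\}$, the supporters are exactly $r_u$ and $r_v$, because $G$ has no triangle. The rule is then unsafe. When $X$ is not an edge, it contains two nonadjacent vertices, again because $G$ has no triangle. These have at most one common neighbor, because $G$ has no four-cycle. So there is at most one supporter, and the rule is safe. ∎

### 5.2 Cases (a)–(g)

*Proof of Theorem 2.* Fix any subcase with an open region. We show that an optimal safe partial table of the neighborhood table hides exactly $\tau(G)$ entries besides $t[S]$.

**From a cover to a safe table.** Let $C$ be a vertex cover, and choose one open region. For each $v\in C$, hide

$$r_v[S]\ \text{ (region I)},\qquad r_v[A_v]\ \text{ (region II)},\qquad\text{or}\qquad t[A_v]\ \text{ (region III)},$$

according to the chosen region. Hiding creates no new rule of $t$ and no new supporter. A rule that is still a rule of $t$ also keeps all its opponents from $T_0$, since these are $t$ itself and untouched records $q_w$. Hence, by Lemma 2, only the edge rules could be unsafe.

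Each edge $e$ has an endpoint $v\in C$. If we hid $t[A_v]$, then $\rho_e$ is no longer a rule of $t$. Otherwise $r_v$ no longer supports $\rho_e$, which leaves at most one supporter against $t$. So the partial table is safe, and it hides $|C|$ entries besides $t[S]$.

**From a safe table to a cover.** Take any safe partial table that hides $h$ entries besides $t[S]$. Put $v$ in $C$ if $t[A_v]$ or some entry of $r_v$ is hidden. Each hidden entry accounts for at most one vertex, so $|C|\le h$.

Suppose that an edge $e=\{u,v\}$ has no endpoint in $C$. Then $\rho_e$ is still a rule of $t$, and $r_u$ and $r_v$ still support it. Hiding never gives a record a new pattern, so by Lemma 2 the only opponent is still $t$. Thus $\rho_e$ is unsafe, a contradiction. Hence $C$ is a vertex cover, and $h\ge\tau(G)$.

Counting the hidden entries of an optimal safe partial table therefore gives $\tau(G)$, which is NP-hard to compute by Lemma 1. The general problem contains each subcase, so it is NP-hard as well. ∎

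## 6 Conclusions

We reproved the NP-hardness results of Li, Shirani-Mehr, and Yang with two explicit tables, at minimum support 0 and minimum confidence 1/2. In both, an edge becomes a rule with two supporters and one opponent. For existence, a second sensitive value enforces the size of an independent set. For optimization, each vertex has one entry in each region that repairs all its edges, and no entry repairs edges at more than one vertex's expense: every hidden entry is charged to at most one vertex. This is why one argument covers all seven subcases.
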